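\documentclass{article}
\usepackage[margin=.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\usepackage[most]{tcolorbox}
\newtcolorbox{summarybox}{colback=blue!5,colframe=blue!35!black,boxrule=1pt,arc=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\rot}{\mathrm{rot}}
\newcommand{\nul}{\mathrm{nul}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\Pol}{\mathsf P}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\soft}{soft}

\title{Muon Learns Flat Matrices:\\ A Regime Reversal in Underdetermined Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
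In underdetermined linear regression, gradient descent leaves the unmeasured part of the target at zero. Muon fills it in. We ask when it does so correctly. Suppose a large $d\times d$ matrix is observed through $(1-\eps)d^2$ random orthonormal measurements, with $\eps$ small, so that gradient descent has relative risk $\eps$. We run the Muon flow from zero to zero training loss, without weight decay. On orthogonal targets its risk is at most $\eps^2$, up to logarithms of $1/\eps$. On targets with $\rho d$ equal nonzero singular values it is at most $\eps^{\kappa}$, again up to logarithms, where $\kappa=(4-2\rho)/(4-3\rho)>1$. The exponent comes from a power law for the unmeasured error along the trajectory, and it determines the interpolation time from above and below. On every target of effective rank at most $\eps d/400$ the ranking reverses: the filled-in part is negatively correlated with the truth, and the risk is of order $1/\eps$. Both risk bounds hold for discrete Muon with momentum at a step size independent of $d$. We also show that Muon, stopped at a small training loss, completes the missing entries of an orthogonal matrix.
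\end{abstract}

\section{Introduction}

Muon~\cite{jordan} replaces a gradient $U\Sigma V^\top$ by its polar factor $UV^\top$. This map is nonlinear, so an update can change weights on which the training loss does not depend. For example, hide the lower-left entry of a rotation $\left(\begin{smallmatrix}c&-s\\ s&c\end{smallmatrix}\right)$ with $c,s>0$, and fit the other three entries by least squares, starting from zero. In continuous time the residual and the Muon velocity are
\[
\begin{pmatrix}x&-y\\0&x\end{pmatrix}
\qquad\text{and}\qquad
\frac1{\sqrt{4x^2+y^2}}\begin{pmatrix}2x&-y\\y&2x\end{pmatrix}.
\]
The ratio $x/y^2$ is conserved, so $x$ and $y$ reach zero together. The hidden entry grows at rate $-\dot y$ and ends at its true value $s$. Gradient descent never moves it.

Beneventano, Abdelmoneum and Poggio~\cite{source} asked which interpolant Muon selects in underdetermined regression. They proposed that its bias is toward flat spectra, and that this bias helps on problems with many active singular directions and can hurt on problems with few. Their evidence for the reversal is experimental. Their theory of the interpolation manifold concerns an auxiliary projected flow, and they leave the passage to Muon itself open.

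We prove such a reversal for Muon itself, in terms of test error. Let a fraction $\eps$ of the directions in matrix space be unmeasured. The relative risk at interpolation is as follows, where $\wt O$ hides powers of $\log(1/\eps)$ and constants depending on $\rho$.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Target & Gradient descent & Muon\\
\midrule
Orthogonal & $\eps$ & $\wt O(\eps^2)$\\
$\rho d$ equal nonzero singular values & $\eps$ & $\wt O\bigl(\eps^{(4-2\rho)/(4-3\rho)}\bigr)$\\
Effective rank at most $\eps d/400$ & $O(\eps)$ & $\Theta(1/\eps)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,topsep=2pt,itemsep=2pt]
\item \textbf{Recovery by implicit bias.} Muon recovers the unmeasured part of a flat target with a relative error that is polynomially small in $\eps$ (Theorem~\ref{thm:flat}). It is told neither the rank nor the scale of the target.
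\item \textbf{Sharp failure at low rank.} On low-rank targets Muon is worse than the zero predictor by a factor of order $1/\eps$ (Theorem~\ref{thm:low}).
\item \textbf{A bound for all labels.} The selected interpolant always has spectral norm within a factor $O(\log(1/\eps))$ of the minimum (Theorem~\ref{thm:time}).
\item \textbf{Discrete steps and missing entries.} The reversal holds for the momentum iteration (Theorem~\ref{thm:discrete}). For orthogonal targets the gain also holds in matrix completion (Theorem~\ref{thm:completion}).
\end{itemize}

\begin{summarybox}
\textbf{Takeaway.} The polar step acts as a prior that the target is flat. When the prior is right, Muon can square the risk of gradient descent. When the target has low rank, Muon inverts it.
\end{summarybox}

\section{Related Work}

\paragraph{Implicit bias in regression.}
Gradient descent on a factorized matrix recovers low-rank targets from small initialization~\cite{gunasekar17,stoger}. Theorem~\ref{thm:flat} is a counterpart for flat targets, in which the bias comes from the optimizer. Gunasekar et al.~\cite{gunasekar18} showed that steepest descent on the squared loss need not reach the interpolant of minimum norm, so there is no general variational principle to appeal to. Qu, Huang and Horvath~\cite{qu} show that Muon reaches an interpolant of minimum spectral norm for a single constraint $Wx=y$. That limit is also the limit of gradient descent.

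\paragraph{Generalization of Muon.}
For separable classification, idealized Muon maximizes the spectral margin~\cite{fan}, although finite Newton--Schulz iterations can change this~\cite{wu}. Advantages over gradient descent are known for imbalanced data~\cite{vasudeva} and associative memory~\cite{kim}, where weak components are learned sooner. The closest result is that of Braun, Hashimoto and Imaizumi~\cite{braun}. They prove that the late-stage ranking of spectral and ordinary gradient descent can reverse, in classification with corrupted labels, according to the geometry of sample-specific shortcut features. Here the loss is quadratic, the design is held fixed, and the spectrum of the target causes the reversal.

\paragraph{Recovery of orthogonal matrices.}
Explicit minimization of the spectral norm recovers an orthogonal matrix from about $3d^2/4$ Gaussian measurements~\cite{crpw}; see~\cite{cai} for noisy data. Decoupled weight decay imposes a spectral-norm constraint on Muon~\cite{chen}, so a decay tuned to the target would imitate that program. We impose no constraint. We know of no earlier recovery guarantee for flat targets from the unregularized polar dynamics.

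\paragraph{Tools.}
The residual follows the gradient flow of a norm. Its basic properties are classical~\cite{brezis}, and extinction times of such flows are studied in~\cite{bungert}. We also use Gordon's escape theorem~\cite{gordon}, Schechtman's proof of Dvoretzky's theorem~\cite{schechtman}, and one step of the conditioning method from message passing~\cite{bolthausen}. Lemma~\ref{lem:polar} is a form, for one singular pair, of familiar perturbation bounds for the polar factor~\cite{li}.

\section{Setup}

\paragraph{Norms.}
On $\mathbb R^{d\times d}$ put
\[
\ip XY=\tfrac1d\operatorname{tr}(X^\top Y),\qquad |X|=\ip XX^{1/2},\qquad \|X\|_1=\tfrac1d\textstyle\sum_i\sigma_i(X).
\]
Then $\|X\|_1\le|X|\le\|X\|_\op$ and $\ip XY\le\|X\|_1\|Y\|_\op$. A \emph{partial isometry} is a matrix whose nonzero singular values all equal $1$.

\paragraph{Matrix regression and risk.}
We observe $\mathcal A(M)$, where $M$ is the target and the linear map $\mathcal A$ has orthonormal rows. Let $K$ be the orthogonal projection onto $\mathcal K=\ker\mathcal A$, and let $\Pi=I-K$. The training loss is $\frac12|E|^2$, where the residual $E=\Pi(M-W)$ is also the negative gradient. The relative test error on a fresh isotropic measurement is
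\[
\Risk(W)=|W-M|^2/|M|^2 .
\]
Gradient descent from zero converges to $\Pi M$, which has risk $|KM|^2/|M|^2$. No output in the span of the measurements does better. This covers ridge regression and SGD with any momentum or stopping rule.

\paragraph{The Muon flow.}
The subdifferential of $\|\cdot\|_1$ at $E$ is
\[
\Pol(E)=\{P:\ \|P\|_\op\le1,\ \ip PE=\|E\|_1\}.
\]
It contains $\polar(E)$, and nothing else when $E$ is invertible. It is monotone: $\ip{E-E'}{P-P'}\ge0$ for $P\in\Pol(E)$ and $P'\in\Pol(E')$.

\begin{definition}[Muon flow]
A Muon flow is a Lipschitz curve with $W_0=0$ and $\dot W_t=P_t\in\Pol(E_t)$ for almost every $t$, where $E_t=\Pi(M-W_t)$. Its interpolation time is $T=\inf\{t:E_t=0\}$. We set $W_t=W_T$ for $t\ge T$, which is consistent with $0\in\Pol(0)$.
\end{definition}

Flows exist because $\Pol$ is bounded and upper semicontinuous with compact convex values. Our results hold for every flow.

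\paragraph{Random measurements.}
Except in Theorem~\ref{thm:completion}, $\mathcal K$ is a uniformly random subspace of dimension $q=\lceil\eps d^2\rceil$. Equivalently, $\mathcal A$ is a Gaussian sensing operator whose rows have been orthonormalized. An orthogonal matrix has about $d^2/2$ degrees of freedom, so recovering it requires a number of measurements proportional to $d^2$. We write
\[
\nu=\sqrt\eps,\qquad L=\log(1/\eps).
\]
``With high probability'' means with probability tending to one as $d\to\infty$ at fixed $\eps$. The positive constants $c,C,\eps_0$ are absolute, except that they may depend on $\rho$ in results about targets of rank $\lceil\rho d\rceil$.

\section{Theoretical Results}

\subsection{Recovery of Flat Targets}

For $\rho\in(0,1]$ define
\[
\theta=\rho(2-\rho),\qquad \gamma=\frac{\rho}{4-2\rho}\in\Bigl(0,\frac12\Bigr],\qquad
\kappa=\frac1{1-\gamma}=\frac{4-2\rho}{4-3\rho}\in(1,2].
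\]

\begin{theorem}[Muon Learns Flat Matrices]\label{thm:flat}
Fix $\rho\in(0,1]$ and $0<\eps\le\eps_0$. For each $d$, let $J$ be a deterministic partial isometry of rank $\lceil\rho d\rceil$. On the target $J$, the risk of gradient descent tends to $\eps$ in probability. With high probability, every Muon flow has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{Recovery.} Simultaneously for all targets $M$, with $w=\|M-J\|_\op$,
\[
|W_T-M|\le C\bigl(L^5\eps^{\kappa/2}+L^3w\bigr).
\]
In particular, $\Risk(W_T)\le CL^{10}\eps^\kappa$ when $M=J$.
\item \textbf{Power law for the unmeasured error.} If $M=J$ and $C\sqrt\eps\le t\le1-C\eps^{\kappa/2}$, then
\[
\Bigl|K(J-W_t)-\frac{(1-t)^\gamma}{\theta}\,KJ\Bigr|\le CL^3\eps\,(1-t)^{2\gamma-1}.
\]
\item \textbf{Interpolation time.} If $M=J$, then $L^{-C}\eps^{\kappa/2}\le T-1\le CL^5\eps^{\kappa/2}$.
\end{enumerate}
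\end{theorem}

The target in (i) may depend on $\mathcal A$. Label noise $z$ is therefore covered by taking $M=J+\mathcal A^*z$.

\paragraph{Interpretation of the exponent.}
A tangent direction to the rank-$r$ matrices at $J$ is the sum of a rotation and a symmetric stretch. To first order, the polar factor responds to rotations and ignores stretches. The stretches make up a fraction $\gamma$ of the tangent directions, and this fraction is the decay exponent in (ii). The decay lasts until the unmeasured error $\sqrt\eps(1-t)^\gamma$ is as large as the residual $1-t$. Both are then of order $\eps^{\kappa/2}$. In terms of dimensions, with $r=\lceil\rho d\rceil$,
\[
\kappa=\lim_{d\to\infty}\frac{\dim\{\text{matrices of rank }r\}}{\dim\{\text{partial isometries of rank }r\}} .
\]

\begin{proof}[Proof sketch. Full proof in Appendix~\ref{app:flat}]
We construct an explicit approximate trajectory from $J$ and $KJ$. Monotonicity of $\Pol$ keeps the true residual close to it. The stretch component of the residual then controls the unmeasured weights, because $\mathcal K$ is in general position. Near time $1$ the residual is small in spectral norm, apart from a much smaller Frobenius error. Theorem~\ref{thm:time} bounds the rest of the motion.
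\end{proof}

\subsection{Reversal on Low-Rank Targets}

As in~\cite{source}, the effective rank of $M$ is $(\sum_i\sigma_i)^2/\sum_i\sigma_i^2$. It is at most the rank.

\begin{theorem}[Low-Rank Targets Are Filled In with the Wrong Sign]\label{thm:low}
Fix $0<\eps\le\eps_0$. With high probability, for every $M\neq0$ of effective rank at most $\eps d/400$, gradient descent has risk at most $C\eps$, while every Muon flow satisfies
\[
\frac c\eps\le\Risk(W_T)\le\frac C\eps,\qquad \ip{KW_T}{KM}\le-\frac12|M|^2 .
\]
\end{theorem}

\begin{proof}[Proof sketch. Full proof in Appendix~\ref{app:low}]
Muon interpolates by time $4|M|/\nu$, and $\|W_t\|_\op\le t$. This is too soon to build the large singular values of $M$. The unmeasured part of $W_T$ must cancel them.
\end{proof}

\begin{remark}[The nuclear-norm gap is unbounded]
For these targets $\|W_T\|_1\ge|W_T|^2/\|W_T\|_\op\ge c|M|/\nu$, whereas the interpolant $M$ has $\|M\|_1\le\nu|M|/20$. Muon thus exceeds the minimum nuclear norm by a factor of at least $c/\eps$. Ratios from $1.29$ to $2.02$ were measured on small instances in~\cite{source}.
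\end{remark}

\subsection{Interpolation Time for Arbitrary Labels}

For $\ell\ge0$, let $\soft_\ell(X)$ be obtained from $X$ by replacing each $\sigma_i$ with $(\sigma_i-\ell)_+$. Then $h_\ell(X)=|\soft_\ell(X)|$ is the distance from $X$ to the spectral-norm ball of radius $\ell$.

\begin{theorem}[Logarithmic Bound on the Remaining Time]\label{thm:time}
Fix $0<\eps\le\eps_0$. With high probability, for every target, every Muon flow, every $s\ge0$ and every $\ell>0$,
\begin{equation}\label{eq:time}
h_\ell(E_s)\le\nu\ell\quad\Longrightarrow\quad T\le s+CL\ell .
\end{equation}
Consequently $\|W_T\|_\op\le T\le CL\min\{\|W\|_\op:\mathcal A(W)=\mathcal A(M)\}$.
\end{theorem}

\begin{proof}[Proof sketch. Full proof in Appendix~\ref{app:time}]
The large singular values of $E$ can grow only when $KP$ has singular values above $1$. Every element of $\mathcal K$ has nearly a quarter-circle spectrum, so substantial growth forces a substantial speed $|\dot E|$. That speed decays. Hence the bulk of the spectrum stays below $C\ell$, and the loss falls exponentially on the time scale $\ell$.
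\end{proof}

\subsection{Discrete Steps and Momentum}

For $\beta\in[0,1)$, start from $W^0=0$ and $m_{-1}=0$, and iterate
\begin{equation}\label{eq:muon}
m_j=\beta m_{j-1}+(1-\beta)\,\Pi(M-W^j),\qquad W^{j+1}=W^j+\eta\polar(m_j).
\end{equation}

\begin{theorem}[The Reversal for Discrete Muon]\label{thm:discrete}
Fix $0<\eps\le\eps_0$. With high probability, the following holds for every tolerance $0<\zeta\le\eps^2$ and every step size $0<\eta\le(1-\beta)\nu\zeta^2/20$. If $|M|\le1$, some iterate has $|\Pi(M-W^j)|\le\zeta$, and the first such iterate $\widehat W$ satisfies:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Risk(\widehat W)\le CL^{10}\eps^\kappa$, if $M=J$ is as in Theorem~\ref{thm:flat};
\item $c/\eps\le\Risk(\widehat W)\le C/\eps$, if $|M|=1$ and $M$ is as in Theorem~\ref{thm:low}.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:discrete}.

\subsection{Completion of Orthogonal Matrices}

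\begin{theorem}[Missing Entries]\label{thm:completion}
Let $M=Q$ be orthogonal, with $\max_{ij}|Q_{ij}|=o(1/\sqrt{\log d})$. Hide each entry independently with probability $\eps\in(0,\eps_0]$, so that $K$ keeps the hidden entries. The risk of gradient descent tends to $\eps$ in probability. For all large $d$, with probability at least $0.99$, every Muon flow satisfies
\[
\bigl|KW_t-\bigl(1-\sqrt{1-t}\,\bigr)KQ\bigr|\le C\eps L^2\qquad(0\le t\le1).
\]
On the same event, $\Risk(W_s)\le C\eps^2L^4$ at the first time $s$ with $|E_s|\le C_1\eps L$, where $C_1$ is an absolute constant.
\end{theorem}

The hypothesis covers normalized Hadamard matrices, cosine transforms and typical Haar orthogonal matrices. The proof, in Appendix~\ref{app:completion}, is short and shows the mechanism of Theorem~\ref{thm:flat} in its simplest form.

\section{Discussion}

\paragraph{What is proved and what is not.}
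The theorems follow Muon from initialization, with no assumption on shared singular frames or spectral gaps. The low-rank risk is determined up to constants. For flat targets, the exponents of the trajectory and of $T-1$ are determined from both sides. For the final risk on flat targets we prove only the upper bound.

\paragraph{Limitations.}
The model is linear, and it is trained with full gradients and exact polar factors. The measurements are orthonormal; the proof does not cover an unwhitened Gaussian design. Training ends at interpolation, or at a tolerance in Theorems~\ref{thm:discrete} and~\ref{thm:completion}. We have not optimized constants or logarithms, and $\eps_0$ shrinks with $\rho$. We report no experiments and make no claim about transformers.

\paragraph{Open problems.}
Is the final risk on flat targets equal to $\eps^{\kappa+o(1)}$? Does Muon beat gradient descent whenever the top singular value has multiplicity proportional to $d$, whatever the rest of the spectrum? Up to which $\eps$ does it win on orthogonal targets?

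\appendix

\section{Preliminary Lemmas}

Identities involving time derivatives hold almost everywhere. Matrix error terms $O(\cdot)$ are measured in $|\cdot|$. We always take $\eps$ small enough, and then $d$ large enough.

\begin{lemma}[Dissipation]\label{lem:diss}
Along a Muon flow, $\frac{d}{dt}\frac12|E|^2=-\|E\|_1$. The speed $|\dot E|\le1$ is nonincreasing, and $|\dot E_{t+h}|\le|E_t|/h$ for $h>0$.
\end{lemma}

\begin{proof}
We have $\dot E=-\Pi P$, which gives the first identity. By monotonicity, $|E_{t+h}-E_t|$ is nonincreasing in $t$, and hence so is the speed. The chain rule for convex functions gives $\frac d{dt}\|E\|_1=\ip P{\dot E}=-|\dot E|^2$. Thus $\|E_s\|_1\ge(t+h-s)|\dot E_{t+h}|^2$ for $s\le t+h$. Integrating over $[t,t+h]$ gives $\frac12|E_t|^2\ge\frac12h^2|\dot E_{t+h}|^2$.
\end{proof}

\begin{lemma}[Stability of one singular pair]\label{lem:polar}
Let $Xv=su$ and $X^\top u=sv$, with $u,v$ unit vectors and $s>0$. If $P\in\Pol(X+D)$, then
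\[
\tfrac12\max\{\|Pv-u\|^2,\|P^\top u-v\|^2\}\le1-u^\top Pv\le\frac{\|Dv\|^2+\|D^\top u\|^2}{s^2}.
\]
\end{lemma}

\begin{proof}
The first inequality follows from $\|P\|_\op\le1$. For the second, write $\mathcal H(Y)=\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$ and $x=(u,v)/\sqrt2$. Let $x_-$ be the component of $x$ in the nonpositive spectral subspace of $\mathcal H(X+D)$. Then
\[
s\|x_-\|\le\|(\mathcal H(X+D)-s)x\|=\|\mathcal H(D)x\| .
\]
The symmetric contraction $\mathcal H(P)$ is the identity on the positive spectral subspace, so it also preserves the complement. Therefore $u^\top Pv=x^\top\mathcal H(P)x\ge1-2\|x_-\|^2$.
\end{proof}

\begin{lemma}[Geometry of a random kernel]\label{lem:geo}
With high probability the following hold.
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item $\|E\|_1\ge\nu|E|/4$ for all $E\in\mathcal K^\perp$.
\item Each $X\in\mathcal K$ is a sum $X'+X''$ with $\|X'\|_\op\le2|X|$ and $|X''|\le C\nu|X|$.
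\item Each $X\in\mathcal K$ with $|X|\le1$ satisfies $2|X|\le1+C(h_1(X)+\nu)^{1/2}$.
\item Given a deterministic orthogonal projection $S$ of rank $(\alpha+o(1))d^2$, each $X\in\mathcal K$ satisfies $\bigl||SX|-\sqrt\alpha|X|\bigr|\le C\nu|X|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Gordon's theorem~\cite{gordon}, a uniformly random subspace of codimension $q$ misses a given closed subset of the unit sphere of Gaussian width at most $\sqrt q/2$, with probability at least $1-Ce^{-cq}$. A standard Gaussian matrix has expected spectral norm at most $2\sqrt d$. So the set $\{\|E\|_F=1,\ \sum_i\sigma_i(E)\le\nu\sqrt d/4\}$ has width at most $\nu d/2\le\sqrt q/2$. This proves (G1).

Realize $\mathcal K$ as the range of $\Gamma x=\sum_{j\le q}x_jG_j$, where the $G_j$ have independent $N(0,1/d)$ entries. If $f$ is $1$-Lipschitz for $|\cdot|$, then with high probability
\begin{equation}\label{eq:chain}
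\sup_{\|x\|=1}|f(\Gamma x)-\mathbb Ef(G_1)|\le C\nu .
\end{equation}
The argument is Schechtman's~\cite{schechtman}. For unit $x,y$, the matrices $\Gamma(x+y)$ and $\Gamma(x-y)$ are independent. Given the first, $f(\Gamma x)-f(\Gamma y)$ is an odd $1$-Lipschitz function of the second. It is therefore subgaussian with parameter $C\|x-y\|/d$. Dudley's inequality~\cite[Theorem 8.1.6]{vershynin} bounds all these increments by $C\sqrt q/d$, with probability at least $1-2e^{-q}$. Gaussian concentration at one point completes~\eqref{eq:chain}.

Taking $f(X)=|X|$ and $f(X)=|SX|$ proves (G4). Next, let $\omega_1\ge\dots\ge\omega_d$ be the quantiles of the quarter-circle density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. Take $f(X)=(\frac1d\sum_i(\sigma_i(X)-\omega_i)^2)^{1/2}$. This is $1$-Lipschitz by Mirsky's inequality. The quarter-circle law and the convergence of second moments give $\mathbb Ef(G_1)\to0$. Hence
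\begin{equation}\label{eq:qc}
\tfrac1d\textstyle\sum_i\bigl(\sigma_i(X)-|X|\omega_i\bigr)^2\le C\nu^2|X|^2\qquad(X\in\mathcal K),
\end{equation}
which implies (G2). For (G3), write $2|X|=1+z$. We may assume $\nu<z\le1$. A fraction at least $cz^{3/2}$ of the indices have $\omega_i\ge2-z/2$, and for these $|X|\omega_i\ge1+z/2$. By~\eqref{eq:qc}, $h_1(X)+C\nu\ge cz^{7/4}\ge cz^2$.
\end{proof}

Lemma~\ref{lem:diss} and (G1) give $\frac d{dt}|E|\le-\nu/4$ before time $T$. Thus
\begin{equation}\label{eq:ext}
T\le t+4|E_t|/\nu\qquad\text{for all }t\ge0 .
\end{equation}

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:low}: Low-Rank Targets}\label{app:low}

Scaling $M$, $W$ and time together, assume $|M|=1$. The hypothesis says that $\|M\|_1\le\nu/20$. Apply (G2) to $X=KM$. Then $|X|^2=\ip XM\le2|X|\|M\|_1+C\nu|X|$, so $|KM|\le C\nu$. This is the bound for gradient descent.

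Now let $W$ be any matrix with
\begin{equation}\label{eq:lowhyp}
\|W\|_\op\le5/\nu,\qquad|\Pi(M-W)|\le\eps^2 .
\end{equation}
By~\eqref{eq:ext}, $W_T$ is such a matrix. We have $\ip WM\le1/4$, and therefore
\[
\tfrac34\le\ip{M-W}{M}\le\eps^2+|M-W|\,|KM| .
\]
So $|M-W|\ge c/\nu$. Also $|M-W|\le1+5/\nu$. Finally,
\[
\ip{KW}{KM}=\ip WM-\ip{\Pi W}{M}\le\tfrac14-|\Pi M|^2+\eps^2\le-\tfrac12 .\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:time}: Interpolation Time}\label{app:time}

The function $\frac12h_\ell(X)^2$ is continuously differentiable for $\ell>0$. Along Lipschitz curves,
\begin{equation}\label{eq:dh}
\tfrac d{dt}\tfrac12h_{\ell}(X)^2=\ip{\soft_\ell(X)}{\dot X}-\dot\ell\,\|\soft_\ell(X)\|_1 .
\end{equation}
By shifting and scaling, assume $s=0$ and $\ell=1$ in~\eqref{eq:time}. Then $|E_0|\le2$.

\paragraph{Step 1: A moving bound on the spectrum.}
We have $\dot E=-P+KP$, with $|KP|\le1$ and $h_1(KP)\le|KP-P|=|\dot E|$. By (G2) and (G3), $KP=X'+X''$, where
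\[
\|X'\|_\op\le1+z_t,\qquad z_t:=C(|\dot E_t|+\nu)^{1/2},\qquad|X''|\le C\nu .
\]
Set $\ell_t=1+\int_0^tz$, $Y=\soft_{\ell_t}(E_t)$ and $H_t=|Y|$. Since $\ip YP=\|Y\|_1$, equation~\eqref{eq:dh} gives
\[
\tfrac d{dt}\tfrac12H^2=-(1+z)\|Y\|_1+\ip Y{X'+X''}\le C\nu H .
\]
Hence $H_t\le C\nu(1+t)$. Splitting $E=(E-Y)+Y$ gives $|E|^2\le\ell_t\|E\|_1+H|E|$. By Lemma~\ref{lem:diss}, $\frac d{dt}|E|\le-(|E|-H)/\ell_t$. Therefore
\begin{equation}\label{eq:decay}
|E_t|\le C\nu(1+t)+2\exp\Bigl(-\int_0^t\frac{du}{\ell_u}\Bigr).
\end{equation}

\paragraph{Step 2: The level $\ell_t$ stays bounded.}
Consider $t\le\nu^{-1/4}$. Lemma~\ref{lem:diss} gives $|\dot E_t|\le2/t$, so $\ell_t\le C(1+\sqrt t)$. Then~\eqref{eq:decay} gives $|E_t|\le C\nu^{3/4}+Ce^{-c\sqrt t}$. Using $|\dot E_t|\le|E_{t-1}|$ for $t\ge1$, we obtain $z_t\le C\nu^{3/8}+Ce^{-c\sqrt t}$. Integrating shows that $\ell_t\le C_2$ on $[0,\nu^{-1/4}]$, for an absolute constant $C_2$.

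\paragraph{Step 3: Extinction.}
At $t=C_2L\le\nu^{-1/4}$, the bound~\eqref{eq:decay} gives $|E_t|\le C\nu L$. Now~\eqref{eq:ext} gives $T\le CL$, which proves~\eqref{eq:time}.

For the last claim, let $W$ be any interpolant and put $m=\|W\|_\op$. Then $E_0=W-KW$, and (G2) gives $h_{3m}(E_0)\le C\nu m$. Apply~\eqref{eq:time} with $\ell$ a large constant multiple of $m$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:flat}: Flat Targets}\label{app:flat}

\paragraph{Setup.}
The flow and the law of $\mathcal K$ are equivariant under left and right orthogonal multiplication. So we may take $J=\operatorname{diag}(I_r,0)$. Split each matrix orthogonally as $X=X_\sym+X_\rot+X_\nul$. Here $X_\sym$ is the symmetric part of the upper-left $r\times r$ block, $X_\nul$ is the lower-right block, and $X_\rot$ is the rest. The dimensions of the three subspaces, divided by $d^2$, tend to
\[
\theta_\sym=\gamma\theta,\qquad\theta_\rot=(1-\gamma)\theta,\qquad\theta_\nul=1-\theta .
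\]

Put $k=KJ$ and $p=|k|^2/|J|^2$, the risk of gradient descent. The variable $p$ has a beta law with mean $q/d^2$ and variance $O(d^{-2})$, so $p\to\eps$ in probability. By invariance, $k=pJ+\sqrt{p(1-p)}\,|J|\,\Xi$, with $\Xi$ uniform on the unit sphere of $J^\perp$. Representing $\Xi$ by a Gaussian matrix gives $\|\Xi\|_\op\le3$ with high probability. Together with (G4), this shows that with high probability
\begin{equation}\label{eq:k}
c\nu\le|k|\le\|k\|_\op\le5\nu,\qquad \vartheta_\bullet:=\frac{|k_\bullet|^2}{|k|^2}=\theta_\bullet+O(\nu)\quad(\bullet=\sym,\rot,\nul).
\end{equation}
Let $\vartheta=\vartheta_\sym+\vartheta_\rot$ and $\hat\gamma=\vartheta_\sym/\vartheta=\gamma+O(\nu)$. Write
\[
\tau=1-t,\qquad\xi=\nu\tau^{\gamma-1},\qquad\delta=L\xi^2\tau=L\eps\tau^{2\gamma-1}.
\]
Let $t_*=1-\tau_*$ be the time at which $\xi$ reaches a small constant $c_0\le1$, fixed in Step 1. Thus $\tau_*=(\nu/c_0)^\kappa\ge\eps$. On $[0,t_*]$ the function $\delta$ is nondecreasing in $t$, and
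\begin{equation}\label{eq:scales}
\int_0^t\frac1\tau\le L,\qquad \nu^2+\int_0^t\xi^2\le2\delta\le2L\tau_*,\qquad\tau^{\hat\gamma}=\tau^\gamma(1+O(\nu L)).
\end{equation}
For a curve $X$, write $V_t(X)=|X_0|+\int_0^t|\dot X|$.

For the true flow put $R=M-W$ and $a=-KR$. Then $E=R+a$ and $\dot E=-P+\dot a$. Steps 1 to 3 construct curves $\wt E,\wt P,\wt a$ that nearly satisfy this equation and the constraint $KE=0$. The construction depends only on $J$ and $k$.

\paragraph{Step 1: An approximate trajectory.}
We first define scalars $A(t),U(t)$ and a matrix $N(t)$ supported on the lower-right block.

There is a short initial layer, during which the lower-right block of the residual disappears. For $0\le\lambda\le\|k_\nul\|_\op$, let $\psi(\lambda)=\ip{\soft_\lambda(k_\nul)}{k}/|k|^2$. This is piecewise linear and decreases from $1-\vartheta$ to $0$. Set
\[
A=U=\frac1{\vartheta+\psi(\lambda)},\qquad t=\lambda A,\qquad N=A\soft_\lambda(k_\nul).
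\]
Since $dt/d\lambda\ge1$, these are Lipschitz functions of $t\in[0,t_0]$, where $t_0=\|k_\nul\|_\op/\vartheta\le C\nu$. The function $A$ increases from $1$ to $1/\vartheta$. If $r=d$, the layer is empty.

For $t\ge t_0$, continue all three functions continuously by
\[
A=\frac1\vartheta\Bigl(\frac\tau{1-t_0}\Bigr)^{\hat\gamma},\qquad\tau\dot U=\dot A,\qquad N=0 .
\]
On $[t_0,t_*]$ we then have
\begin{equation}\label{eq:AU}
c\tau^\gamma\le A\le C\tau^\gamma,\qquad|\dot A|+|U|+\tau|\dot U|\le C\tau^{\gamma-1},\qquad U\le1/\vartheta ,
\end{equation}
with constants that do not depend on $c_0$.

Let $Z=\dot Ak_\nul-\dot N$. We claim that $Z\in\Pol(N)$. On the layer, $N$ and $Z$ are diagonal in the singular frames of $k_\nul$. At a singular value $x>\lambda$, the entry of $N$ is $Ax-t>0$, so the entry of $Z$ is $1$. At $x<\lambda$, the entries are $0$ and $\dot Ax$. The latter lies in $[0,1]$ because $1=\dot\lambda A+\lambda\dot A\ge\lambda\dot A$. After the layer, $N=0$ and $\|Z\|_\op\le C\xi\le1$ for small $c_0$. This proves the claim. It also gives $V_{t_*}(N)\le C\nu+t_0\le C\nu$.

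Since $A\|k\|_\op\le C\xi\tau$, we can fix $c_0$ so that the upper-left block of $\tau J-Ak_\sym$ has all eigenvalues at least $\tau/2$. Then $J-Z\in\Pol(\tau J-Ak_\sym-N)$.

Finally, write $k_\rot=\left(\begin{smallmatrix}\Omega&B_1\\B_2&0\end{smallmatrix}\right)$ with $\Omega$ skew, and define
\[
\Lambda X=\begin{pmatrix}\Omega&-B_2^\top\\B_2&0\end{pmatrix}X+X\begin{pmatrix}0&B_1\\-B_1^\top&0\end{pmatrix}.
\]
Both coefficient matrices are skew and have spectral norm at most $C\nu$, and $\Lambda J=k_\rot$. The operator $\mathcal O=e^{-U\Lambda}$ multiplies on the left and right by orthogonal matrices within $C\nu|U|\le C\xi$ of the identity. Set
\[
\wt E=\mathcal O(\tau J-Ak_\sym-N),\qquad\wt P=\mathcal O(J-Z)\in\Pol(\wt E),\qquad\wt a=-Ak .
\]

\paragraph{Step 2: The defect in the equation.}
Differentiating gives $\frac d{dt}\wt E=-\wt P+\frac d{dt}\wt a+e$, where
\[
e=-\dot A(\mathcal O-I)k+\mathcal O\bigl[(\dot A-\tau\dot U)k_\rot+\dot U\Lambda(Ak_\sym+N)\bigr].
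\]
Let $\mu=U^2+\tau|U\dot U|+|U\dot A|+A|\dot U|$. Its integral over the layer is bounded, and afterwards $\nu^2\mu\le C\xi^2$ by~\eqref{eq:AU}. So $\nu^2\int_0^t\mu\le C\delta$. The scalar $\dot A-\tau\dot U$ equals $t\dot A\ge0$ on the layer and vanishes afterwards, so its integral is $O(\nu)$. Since $|e|\le C\nu^2\mu+C\nu|\dot A-\tau\dot U|$, we obtain
\begin{equation}\label{eq:defect}
\int_0^t|e|\le C\delta .
\end{equation}

\paragraph{Step 3: The defect in the constraint.}
Write $\wt E=\tau J+Y+F$, where
\[
Y=-Ak_\sym-\tau Uk_\rot-N,\qquad F=\tau(\mathcal O-I+U\Lambda)J-(\mathcal O-I)(Ak_\sym+N).
\]
As operators, $\|\mathcal O-I\|\le C\nu|U|$ and $\|\mathcal O-I+U\Lambda\|\le C\nu^2U^2$. Hence $|F_0|\le C\nu^2$ and $|\dot F|\le C\nu^2\mu+C\nu|\dot N|$. It follows that $V_t(F)\le C\delta$. Also $Y_0=-k$, and $V_{t_*}(Y)\le C\nu$ because $\tau^{\gamma-1}$ is integrable.

Write $K=K_k+K'$, where $K_k$ projects onto the line through $k$. Since $\ip Jk=|k|^2$, we have $K'J=0$. Therefore
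\[
K\wt E=gk+K'Y+KF,\qquad g=\tau-A\vartheta_\sym-\tau U\vartheta_\rot-\ip Nk/|k|^2 .
\]
On the layer, the definition of $A$ gives $g=t(A\vartheta_\rot-1)$. Afterwards,
\[
\dot g=-1-\vartheta\dot A+\vartheta_\rot U,\qquad\ddot g=-\vartheta\ddot A+\vartheta_\rot\dot A/\tau=0 .
\]
The last equality holds because $\ddot A=(1-\hat\gamma)\dot A/\tau$; this is what determines the exponent. Evaluating just after $t_0$ gives $\dot g=\hat\gamma t_0/(1-t_0)$. Thus $V_{t_*}(g)\le C\nu$.

Now condition on $k$. The event~\eqref{eq:k} and the curve $Y$ become deterministic. By invariance, $K'$ projects onto a uniformly random $(q-1)$-dimensional subspace of $\{J,k\}^\perp$. The beta law gives $\mathbb E(|K'X|-2\nu|X|)_+\le o(1)|X|$, uniformly in deterministic $X$. By Fubini's theorem and Markov's inequality, $V_{t_*}(K'Y)\le3\nu V_{t_*}(Y)\le C\nu^2$ with high probability. Altogether,
\begin{equation}\label{eq:constraint}
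V_t(K\wt E)\le C\delta\qquad(t\le t_*).
\end{equation}
The rest of the proof is deterministic, and applies to all targets and all flows.

\paragraph{Step 4: Comparison with the true flow.}
We first show that, for any matrix $E'$ and any $P'\in\Pol(E')$,
\begin{equation}\label{eq:top}
|(P'-\wt P)_\sym|\le8|E'-\wt E|/\tau+C\xi^2 .
\end{equation}
The upper-left block in the definition of $\wt E$ supplies $r$ singular pairs $(u_i,v_i)$ with singular values at least $\tau/2$. Let $S_1$ and $S_2$ project onto the spans of the $u_i$ and the $v_i$, respectively, and put $G=P'-\wt P$. Summing Lemma~\ref{lem:polar} over these pairs shows that $|GS_2|$ and $|S_1G|$ are at most $4|E'-\wt E|/\tau$. Now decompose
\[
G=GS_2+S_1G(I-S_2)+(I-S_1)G(I-S_2).
\]
Since $\|S_j-J\|_\op\le C\xi$ and $\|G\|_\op\le2$, the upper-left block of the last term has norm at most $C\xi^2$. This proves~\eqref{eq:top}.

Put $D=E-\wt E$ and $b=a-\wt a\in\mathcal K$. Then
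\begin{equation}\label{eq:D}
\dot D=-(P-\wt P)+\dot b-e,\qquad|D_0|\le w+C\nu^2,\qquad|b_0|\le w .
\end{equation}
Let $D^*$ and $b^*$ be the suprema of $|D|$ and $|b|$ over $[0,t]$. Monotonicity and $KE=0$ give
\[
\tfrac d{dt}\tfrac12|D|^2\le-\ip{K\wt E}{\dot b}+|e||D| .
\]
Integrate the first term by parts, and use~\eqref{eq:defect} and~\eqref{eq:constraint}. The result is
\begin{equation}\label{eq:energy}
(D^*)^2\le C(w+\delta)^2+C\delta(b^*+D^*).
\end{equation}
By (G4), $|b|\le C|b_\sym|$. Integrating the $\sym$ component of~\eqref{eq:D}, with~\eqref{eq:top}, \eqref{eq:scales} and~\eqref{eq:defect}, therefore gives $b^*\le C(LD^*+\delta+w)$. Substituting this in~\eqref{eq:energy} and solving the quadratic inequality, we find
\begin{equation}\label{eq:close}
D^*\le C(L\delta+w),\qquad b^*\le C(L^2\delta+Lw)\qquad(t\le t_*).
\end{equation}
When $M=J$ we have $K(J-W_t)=Ak-b$. For $t\ge t_0$ we also have $A=\theta^{-1}\tau^\gamma(1+O(\nu L))$. This proves part (ii).

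\paragraph{Step 5: The large singular values of the error.}
Theorem~\ref{thm:time} requires the excess over a spectral-norm ball to be smaller than the radius by a factor $\nu$. The bound~\eqref{eq:close} does not give this directly. We gain the factor from $b\in\mathcal K$.

By (G2), $b=b'+b''$ with $\|b'\|_\op\le2|b|$ and $|b''|\le C\nu|b|$. Let $(s_i,u_i,v_i)$ now denote the singular triples of $R$, and put $n_i(X)=(\|Xv_i\|^2+\|X^\top u_i\|^2)^{1/2}$. Recall that $P\in\Pol(R+\wt a+b)$ and $\|\wt a\|_\op\le C\xi\tau$. If $s_i\ge\tau$, Lemma~\ref{lem:polar} gives
\[
1-u_i^\top Pv_i\le\min\Bigl\{2,\ C\xi^2+\frac{2n_i(b)^2}{\tau^2}\Bigr\}\le C\xi^2+\frac{2n_i(b)}\tau\le C_3\Bigl(\xi^2+\frac{|b|}\tau\Bigr)+\frac{2n_i(b'')}\tau .
\]
Define
\[
\ell_t=\tau+w+C_3\int_0^t\Bigl(\xi^2+\frac{|b|}\tau\Bigr),\qquad H_t=h_{\ell_t}(R_t).
\]
Then $H_0=0$ and $\ell_t\ge\tau$. Since $\frac1d\sum_in_i(b'')^2=2|b''|^2$, equation~\eqref{eq:dh} and Cauchy--Schwarz give
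\[
\frac d{dt}\frac{H^2}2=\frac1d\sum_i(s_i-\ell)_+\bigl(-u_i^\top Pv_i-\dot\ell\bigr)\le\frac{2}{\tau d}\sum_i(s_i-\ell)_+\,n_i(b'')\le\frac{C\nu|b|}\tau H .
\]
Put $m=L^4\tau_*+L^2w$. At time $t_*$, the bounds~\eqref{eq:scales} and~\eqref{eq:close} yield
\[
\ell\le Cm,\qquad H\le C\nu m,\qquad|a|\le Cm,\qquad|R|\le\ell+H\le Cm .
\]

\paragraph{Step 6: Interpolation.}
Apply (G2) to $a$ in $E=R+a$. This gives $h_{\ell+2|a|}(E_{t_*})\le C\nu m$. So the hypothesis of~\eqref{eq:time} holds at a radius that is a large constant multiple of $m$, and $T\le t_*+CLm$. Since $|\dot W|\le1$,
\[
|W_T-M|\le|R_{t_*}|+(T-t_*)_+\le CLm .
\]
This proves part (i) and the upper bound in (iii).

\paragraph{Step 7: The lower bound on $T$.}
Let $M=J$. For every contraction $P$,
\[
|P_\rot|^2\le|(P-J)J|^2+|J(P-J)|^2\le4\ip J{J-P}.
\]
Since $W_T-J\in\mathcal K$, part (i) gives
\begin{equation}\label{eq:Tlow}
|J|^2(T-1)=\int_0^T\ip J{J-P}+\ip k{W_T-J}\ge\frac14\int_0^T|P_\rot|^2-C\nu L^5\tau_* .
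\end{equation}
Take $\tau_1=L^{6/\gamma}\tau_*$ and $t_1=1-\tau_1\in[t_0,t_*]$. By Step 3 and~\eqref{eq:close},
\[
-(W_{t_1})_\rot=(E-a)_\rot=(A-\tau_1U)k_\rot+O(L^3\tau_*).
\]
By~\eqref{eq:k} and~\eqref{eq:AU}, the main term has norm at least $c\nu\tau_1^\gamma\ge cL^6\tau_*$. On the other hand, $|(W_T)_\rot|\le CL^5\tau_*$. Hence $T>t_1$ and $|\int_{t_1}^TP_\rot|\ge\tau_*$. As $T-t_1\le C\tau_1$, Cauchy--Schwarz gives $\int_{t_1}^T|P_\rot|^2\ge cL^{-6/\gamma}\tau_*$. For small $\eps$ this dominates the last term of~\eqref{eq:Tlow}, and part (iii) follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:discrete}: Discrete Muon}\label{app:discrete}

Run~\eqref{eq:muon} without stopping, and let $W^\eta_t$ interpolate the iterates linearly at the times $j\eta$. Write $E^\eta$ and $P^\eta$ for its residual and velocity, and put $\bar\eta=\eta/(1-\beta)$. The matrix $\bar m_j=m_j/(1-\beta^{j+1})$ is an average of past residuals with mean lag at most $\beta/(1-\beta)$. So on $[j\eta,(j+1)\eta]$ we have $|\bar m_j-E^\eta_t|\le\bar\eta$ and $P^\eta_t\in\Pol(\bar m_j)$.

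Compare this curve with any Muon flow. By monotonicity,
\[
\tfrac d{dt}\tfrac12|E^\eta-E|^2=-\ip{E^\eta-E}{P^\eta-P}\le2\bar\eta .
\]
Hence $|E^\eta_t-E_t|\le\zeta$ for $t\le5/\nu$. By~\eqref{eq:ext}, $T\le4/\nu$. The tolerance is therefore first met at a grid time $s\le T+\eta\le5/\nu$. At that time $|E_s|\le2\zeta$, so $s\ge T-8\zeta/\nu$ by~\eqref{eq:ext}. The output satisfies~\eqref{eq:lowhyp}, which proves (ii).

For (i), put $X=W^\eta_{t_*}-W_{t_*}$. Then $|\Pi X|\le\zeta$. Apply~\eqref{eq:top} to $(\bar m_j,P^\eta)$ and to $(E,P)$, and integrate. This gives
\[
|X_\sym|\le CL(D^*+\zeta)+C\delta\le CL^3\tau_* .
\]
By (G4), $|KX|\le C|(KX)_\sym|\le C(|X_\sym|+\zeta)$. Theorem~\ref{thm:flat}(iii) gives $|s-t_*|\le CL^5\tau_*$. Therefore
\[
|\widehat W-J|\le|s-t_*|+|X|+|R_{t_*}|\le CL^5\tau_* .\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:completion}: Missing Entries}\label{app:completion}

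\paragraph{Step 1: Two estimates for the mask.}
Let $\chi_{ij}$ indicate the hidden entries, and let $\mu=\max|Q_{ij}|$. Then $k:=KQ=\eps Q+\Xi$, where $\Xi_{ij}=(\chi_{ij}-\eps)Q_{ij}$. The risk $|k|^2$ of gradient descent has mean $\eps$ and variance at most $\mu^2/d$.

The entries of $\Xi$ are independent, centered and bounded by $\mu$. Their variances sum to at most $\eps$ in each row and column. For such a matrix, \cite[Corollary 3.12]{bvh}, with symmetrization and dilation, gives $\mathbb P(\|\Xi\|_\op\ge C\nu+x)\le2d\,e^{-cx^2/\mu^2}$. So $\|k\|_\op\le C\nu$ with high probability.

The entry $(Q\Xi^\top Q)_{ij}$ is $Q_{ij}^2\Xi_{ij}$ plus a centered term independent of $\chi_{ij}$. Consequently
\[
\mathbb E|K(Q\Xi^\top Q)|^2\le\eps\,\mathbb E|\Xi|^2+\eps\mu^4\le\eps^2+o(1).
\]
By Markov's inequality, $|K(Qk^\top Q)|\le C\eps$ with probability at least $0.995$.

Now change coordinates by $X\mapsto Q^\top X$. The target becomes $I$, and $K$ becomes another orthogonal projection. With probability at least $0.99$, the matrix $k=K(I)$ satisfies
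\[
\|k\|_\op\le C\nu,\qquad|K(k^\top)|\le C\eps .
\]
These are the only properties of $K$ that we use.

\paragraph{Step 2: An approximate trajectory.}
Let $\tau=1-t\ge C_4\eps$, and define
\[
\widehat E=\tau(I-k)+(\tau-\sqrt\tau)k^\top,\qquad\wt E=\Pi\widehat E=\tau\,\Pi(I)+(\tau-\sqrt\tau)\,\Pi(k^\top).
\]
Then $\wt E_0=E_0$ and $|\wt E-\widehat E|\le C\eps$. Also $\widehat E=\tau(I+B)$, where $\|B\|_\op\le C\nu/\sqrt\tau\le1/4$ if $C_4$ is large. The expansion $\polar(I+B)=I+\frac12(B-B^\top)+O(\|B\|_\op^2)$ gives
\begin{equation}\label{eq:Phat}
\widehat P:=\polar(\widehat E)=I+\Bigl(1-\frac1{2\sqrt\tau}\Bigr)(k^\top-k)+O(\eps/\tau).
\end{equation}
Since $\Pi k=0$, it follows that $\frac d{dt}\wt E=-\Pi\widehat P+O(\eps/\tau)$.

\paragraph{Step 3: Comparison.}
All singular values of $\widehat E$ lie in $[\tau/2,2\tau]$. Summing Lemma~\ref{lem:polar} over them gives $|P'-\widehat P|\le4|E'-\widehat E|/\tau$ whenever $P'\in\Pol(E')$. Taking $E'=\wt E$ shows that $\frac d{dt}\wt E=-\Pi\polar(\wt E)+O(\eps/\tau)$.

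The difference $E-\wt E$ lies in the range of $\Pi$, so monotonicity gives $\frac d{dt}|E-\wt E|\le C\eps/\tau$. Therefore $|E-\widehat E|\le C\eps L$, and then $|P-\widehat P|\le C\eps L/\tau$. Integrating~\eqref{eq:Phat}, we obtain
\begin{equation}\label{eq:Wt}
W_t=tI+(\sqrt\tau-\tau)(k^\top-k)+O(\eps L^2).
\end{equation}
This extends to $0\le\tau\le C_4\eps$, because $W_t$ and the explicit terms each change by $O(\eps)$ on that interval. Applying $K$ gives $KW_t=(1-\sqrt\tau)k+O(\eps L^2)$, which is the first claim.

At $\tau=C_4\eps$ we have $|E|\le C_1\eps L$ for a suitable $C_1$, so the stopping time $s$ comes no later. At that time $\tau/2\le|\widehat E|\le C\eps L$. Now~\eqref{eq:Wt} gives
\[
|W_s-I|\le\tau+C\nu\sqrt\tau+C\eps L^2\le C\eps L^2 .\tag*{$\square$}
\]

\end{document}
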